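# Step size limits for Mann- and Halpern-type forward-backward splitting in Hilbert spaces, and a characterization of subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when relaxation can replace the step size restriction in forward-backward splitting for a $\nu$-inverse strongly monotone operator $A$ and a maximal monotone operator $B$ in a Hilbert space, assuming that $A+B$ has a zero. If $B$ is a subdifferential, the Mann-type method with step size $\lambda$ and constant relaxation $\theta\in(0,1]$ converges weakly whenever $\theta\lambda<2\nu$, and this bound is sharp. For every other $B$ and every $\lambda$, we construct a strongly monotone Lipschitz operator $A$ for which every relaxation sequence fails, from every starting point outside an affine subspace of codimension two. The Halpern-type method characterizes subdifferentials in the same way. For the class of $m$-cyclically monotone $B$, the critical value of $\lambda/\nu$ lies between $12m^2/\pi^2-4$ and $16m^2/\pi^2$.

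*Keywords:* forward-backward splitting; step size; subdifferential; cyclic monotonicity; weak convergence; strong convergence

*MSC 2020:* 47H05, 47H09, 47J25

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the problem of finding $z\in H$ with

$$0\in(A+B)z, \tag{1.1}$$

where $B$ is maximal monotone and $A\colon H\to H$ is $\nu$-inverse strongly monotone (cocoercive). The latter means that $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y$, with $\nu>0$. The solutions are the fixed points of

$$T=(I+\lambda B)^{-1}(I-\lambda A),\qquad\lambda>0.$$

If a solution exists and $\lambda<2\nu$, the iterates of $T$ converge weakly [4]. Larger steps are possible in the Mann-type method

$$x_{n+1}=(1-\theta_n)x_n+\theta_nTx_n. \tag{1.2}$$

It converges for $\lambda<4\nu$ and constant $\theta_n=\theta<2-\lambda/(2\nu)$; see Giselsson [7] and Bartz, Dao and Phan [3]. For a subdifferential $B$, Abbas and Attouch [1] proved convergence of the flow $\dot x=Tx-x$ when $\lambda<4\nu$ or when $A$ is a gradient. They asked whether the restriction on $\lambda$ can be removed for general cocoercive $A$ [1, Remark 4.3].

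In 2022, Tang, Promkam, Cholamjiak and Sunthrayuth [10] studied Bregman versions of (1.2) and of the Halpern-type method

$$x_{n+1}=(1-\theta_n)x_n+\theta_n\bigl(\alpha_nu+(1-\alpha_n)Tx_n\bigr) \tag{1.3}$$

in reflexive Banach spaces. For the kernel $\frac12\|\cdot\|^2$ on $H$, their algorithms are (1.2) and (1.3), and their hypothesis on $A$ is $\nu=1$. This covers every solvable instance of (1.1), because $(A,B,\lambda)$ and $(\nu A,\nu B,\lambda/\nu)$ give the same $T$.

Their Theorems 3.3 and 3.7 are stated for *every* $\lambda>0$, and their Remark 3.8 emphasizes the absence of a step size bound. These statements need correction. For $A=I$, $B=0$ and $\theta_n=\theta$, (1.2) becomes $x_{n+1}=(1-\theta\lambda)x_n$, and the inequality in [10, Lemma 2.6(i)] fails for $\lambda>1$. In this example, however, decreasing $\theta$ restores convergence. This suggests the following.

**Question.** For which operators $B$ can relaxation compensate for an arbitrarily large step size, and how large can the step size be for the others?

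We prove three results.

1. If $B$ is a subdifferential, every $\lambda$ is admissible in both methods, provided $\sup_n\theta_n<2\nu/\lambda$ and the usual conditions on the parameter sequences hold (Theorems 3.4 and 3.7). The constant $2$ is sharp. The proof also answers the question of [1].
2. No other maximal monotone operator has this property. For each such $B$ and each $\lambda$, one operator $A$ defeats all choices of $\{\theta_n\}$ (Theorem 3.8).
3. If $B$ is $m$-cyclically monotone, $m\ge3$, a small constant relaxation works for $\lambda/\nu<4+12\cot^2(\pi/m)$. For $\lambda/\nu\ge\cot^2(\pi/(4m))-1$, there are examples in which no relaxation works (Theorem 3.10).

Our Lyapunov function adapts the sum of a squared distance and Fukushima's regularized gap function [6], which was used for projection dynamics by Xia, Leung and Wang [11]. The third result starts from Asplund's description of linear $m$-cyclically monotone operators [2]. Subdifferentials are also known to enlarge the parameter range of Douglas–Rachford splitting; see [9] and its references.

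Section 2 contains the auxiliary estimates and Section 3 the main theorems. Applications and an example follow in Sections 4 and 5.

## 2. Preliminaries

A *subdifferential* is an operator $\partial g$ with $g\colon H\to(-\infty,\infty]$ proper, convex and lower semicontinuous. A subset of $H\times H$, or an operator with this graph, is *$m$-cyclically monotone* if

$$\sum_{i=1}^m\langle b_i,y_{i+1}-y_i\rangle\le0$$

for any $m$ of its points $(y_i,b_i)$, with indices taken modulo $m$. Repeating points gives the inequality for shorter cycles. Subdifferentials have this property for every $m$. Traversing a cycle in both directions gives

$$\Bigl|\sum_i\bigl(\langle y_i,b_{i+1}\rangle-\langle y_{i+1},b_i\rangle\bigr)\Bigr|\le\sum_i\langle y_{i+1}-y_i,b_{i+1}-b_i\rangle. \tag{2.1}$$

We use standard facts on monotone operators from [4], and the fact that a Lipschitz map from $\mathbb R^2$ into a Hilbert space is differentiable almost everywhere [5, Chapter 6].

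**Lemma 2.1** (Moreau [8]). *A nonexpansive map on $H$ which is the gradient of a convex function is the resolvent of a subdifferential.*

**Lemma 2.2** (Opial; see [4]). *Let $\emptyset\ne S\subset H$. If $\|x_n-z\|$ converges for each $z\in S$, and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.3** (Xu [12]). *Let $0\le w_{n+1}\le(1-t_n)w_n+t_n\tau_n$, where $t_n\in(0,1]$, $\sum t_n=\infty$ and $\limsup\tau_n\le0$. Then $w_n\to0$.*

In the rest of this section, $m\ge3$ and $\phi=\pi/m$.

**Lemma 2.4** (cf. [2]). *If $(u,u^*)$ and $(v,v^*)$ belong to an $m$-cyclically monotone linear subspace of $H\times H$, then*

$$|\langle u,v^*\rangle-\langle v,u^*\rangle|\le2\tan\phi\,\sqrt{\langle u,u^*\rangle\langle v,v^*\rangle}.$$

*Proof.* Apply (2.1) to the points $\cos(2i\phi)(u,u^*)+\sin(2i\phi)(v,v^*)$, $1\le i\le m$. This gives

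$$m\sin2\phi\,|\langle u,v^*\rangle-\langle v,u^*\rangle|\le2m\sin^2\phi\,\bigl(\langle u,u^*\rangle+\langle v,v^*\rangle\bigr).$$

Multiply the first pair by $t>0$ and the second by $1/t$, and optimize over $t$. □

Let $B$ be maximal monotone and $J=(I+B)^{-1}$. Define

$$Q(p,q)=\langle Jp-Jq,(p-Jp)-(q-Jq)\rangle,\qquad Q(p)=Q(p,0),$$

$$\mathcal I(p,q)=\int_0^1\langle J(p+t(q-p)),q-p\rangle\,dt,\qquad\Gamma(p,q,w)=\mathcal I(p,q)+\mathcal I(q,w)+\mathcal I(w,p).$$

Then $0\le Q(p,q)\le\frac14\|p-q\|^2$, and $\Gamma$ is the circulation of $J$ around a triangle.

Suppose that $0\in B0$. We call $\Psi\colon H\to[0,\infty)$ a *potential* if

$$0\le\tfrac12\|p\|^2-\Psi(p)\le\langle p-Jp,p\rangle\qquad\forall\,p\in H. \tag{2.2}$$

Its *defect* is

$$E(p,p')=\Psi(p')-\Psi(p)-\langle Jp,p'-p\rangle-\tfrac12\|p'-p\|^2.$$

**Lemma 2.5.** *Let $B=\partial g+L$, where $L$ is bounded, linear and $m$-cyclically monotone, and let $0\in B0$. There is a potential with*

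$$E(p,p')\le\tfrac12\tan\phi\,\|p'-p\|\sqrt{Q(p)}.$$

*If $L=0$, this potential is continuously differentiable and $E\le0$.*

*Proof.* We may assume $g\ge g(0)=0$. Put $G(y)=g(y)+\frac12\langle Ly,y\rangle$ and $N=\frac12(L-L^*)$. For $y=Jp$ and $b=p-y$, we have $b-Ny\in\partial G(y)$, so $0\le G(y)\le\langle b,y\rangle$. Hence

$$\Psi(p)=\tfrac12\|p\|^2-\tfrac12\|b\|^2-G(y)$$

is a potential. Let $y'=Jp'$. The subgradient inequalities for $\frac12\|\cdot\|^2$ at $b$ and for $G$ at $y$ give $E(p,p')\le\langle Ny,y'-y\rangle$.

By monotonicity of $\partial g$, we have $\langle Ly,y\rangle\le Q(p)$ and $\langle L(y'-y),y'-y\rangle\le Q(p,p')\le\frac14\|p'-p\|^2$. Lemma 2.4 now gives the estimate. If $L=0$, then $N=0$, and $\frac12\|\cdot\|^2-\Psi$ is the Moreau envelope of $g$. □

For a general $B$, we obtain a potential by integrating $J$ along rays.

**Lemma 2.6.** *Let $B$ be maximal monotone and $m$-cyclically monotone, with $0\in B0$, and let $c=\tan\phi/\sqrt3$. Then $\Psi(p)=\mathcal I(0,p)$ is a potential. For all $p,p'\in H$ and $h\in(0,1)$, with $\delta=\|p'-p\|$,*

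$$E(p,p')\le c\,\delta\sqrt{Q(p)}+(5+ch^{-1/2})\delta^2+9h\bigl(Q(p)+Q(p')\bigr). \tag{2.3}$$

*Proof.* The maps $J$ and $I-J$ are monotone and vanish at $0$. This gives $\Psi\ge0$ and (2.2). Since $J$ is nonexpansive, $\mathcal I(p,p')\le\langle Jp,p'-p\rangle+\frac12\delta^2$. Thus $E(p,p')\le|\Gamma(0,p,p')|$, and it remains to estimate this circulation.

*Step 1: triangles with a vertex at $0$.* We claim that

$$|\Gamma(0,u,w)|\le c\,\|w-u\|\max_{q\in[u,w]}\sqrt{Q(q)}. \tag{2.4}$$

If $u,w$ are linearly dependent, the left side is zero. Otherwise let $P$ be their span, and let $M$ be the derivative of $J|_P$ at a point where it exists. By passing to the limit in difference quotients, we see that $\{(Mv,v-Mv)\colon v\in P\}$ is $m$-cyclically monotone. Since $\langle Mv,v-Mv\rangle\le\frac14\|v\|^2$, Lemma 2.4 gives

$$|\langle Mq,v\rangle-\langle Mv,q\rangle|\le\tan\phi\,\|v\|\sqrt{\langle Mq,q-Mq\rangle}\qquad(q,v\in P).$$

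Put $q_t=u+t(w-u)$ and $Y(s,t)=\partial_sJ(sq_t)$. Green's formula yields

$$|\Gamma(0,u,w)|\le\tan\phi\,\|w-u\|\int_0^1\!\!\int_0^1s\sqrt{\langle Y,q_t-Y\rangle}\,ds\,dt.$$

We have $\int_0^1Y\,ds=Jq_t$, so Jensen's inequality gives $\int_0^1\langle Y,q_t-Y\rangle\,ds\le Q(q_t)$. The Cauchy–Schwarz inequality in $s$ proves (2.4).

*Step 2: interpolation.* For $p_t=(1-t)p_0+tp_1$, $0<t<1$, and any $w\in H$,

$$(1-t)Q(w,p_0)+tQ(w,p_1)\le t(1-t)Q(p_0,p_1)+\tfrac14\|w-p_t\|^2. \tag{2.5}$$

Indeed, with $v=Jw-(1-t)Jp_0-tJp_1$, the left side equals $t(1-t)Q(p_0,p_1)+\langle v,w-p_t-v\rangle$. Taking $w=p_t$ gives $Q(p_t,p_0)\le tQ(p_0,p_1)$ and $Q(p_t,p_1)\le(1-t)Q(p_0,p_1)$.

*Step 3: arbitrary triangles.* For any three points $w_i$, inequality (2.1) reads

$$\Bigl|\sum_i\langle Jw_i+Jw_{i+1},w_{i+1}-w_i\rangle\Bigr|\le\sum_iQ(w_i,w_{i+1}). \tag{2.6}$$

Applied to $p_0,p_t,p_1$, together with Step 2, it gives

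$$|\langle Jp_t-(1-t)Jp_0-tJp_1,p_1-p_0\rangle|\le2Q(p_0,p_1).$$

Thus $\mathcal I(p_0,p_1)$ differs from $\frac12\langle Jp_0+Jp_1,p_1-p_0\rangle$ by at most $2Q(p_0,p_1)$. Using this on each side of a triangle, and then (2.6), we obtain

$$|\Gamma(w_1,w_2,w_3)|\le3\sum_iQ(w_i,w_{i+1}). \tag{2.7}$$

*Step 4: conclusion.* Put $s=1-h$. Then

$$\Gamma(0,p,p')=\Gamma(0,sp,sp')+\Gamma(sp,p,p')+\Gamma(sp,p',sp').$$

For $q,v\in[p,p']$, apply (2.5) with $p_0=0$, $p_1=v$, $t=s$ and $w=sq$. It follows that

$$Q(sq)\le Q(v)+\frac{\delta^2}{4h},\qquad Q(sq,v)\le hQ(v)+\frac{\delta^2}4.$$

By (2.4) and the first inequality with $v=p$, the first circulation has modulus at most $c\delta\sqrt{Q(p)}+ch^{-1/2}\delta^2$. By (2.7) and the second inequality, the other two contribute at most $3\bigl(hQ(p)+3hQ(p')+\frac32\delta^2\bigr)$. This proves (2.3). □

## 3. Main results

**Assumption 3.1.** *The operator $A\colon H\to H$ is $\nu$-inverse strongly monotone, $B$ is maximal monotone, $S=(A+B)^{-1}0$ is nonempty, and $\lambda>0$. We write $\ell=\lambda/\nu$.*

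In the convergence proofs we *normalize at a point $z\in S$*. We translate $z$ to the origin and replace $A$ and $B$ by $\lambda(A(z+\cdot)-Az)$ and $\lambda(B(z+\cdot)+Az)$. This preserves the iterations and each class of operators $B$ considered here. It reduces us to

$$\lambda=1,\qquad\nu=1/\ell,\qquad A0=0\in B0.$$

For $x\in H$, write

$$a=Ax,\quad p=x-a,\quad y=Jp=Tx,\quad r=y-x,\quad\rho(x)=\|a\|+\|r\|.$$

Then $p-y=-a-r\in By$. The function $\rho$ is Lipschitz, with a constant depending only on $\ell$, and $\rho(0)=0$. Given a potential $\Psi$ and $\kappa\in(0,1]$, define

$$W(x)=(1-\kappa)\bigl(\Psi(p)+\langle a,x\rangle\bigr)+\frac\kappa2\|x\|^2.$$

**Lemma 3.2.** *In the normalized setting the following hold, with $C$ depending only on $\ell$.*

(i) *$\frac\kappa2\|x\|^2\le W(x)\le C\|x\|^2$ and $|W(x)-\frac12\|x\|^2|+Q(p)\le C\|x\|\rho(x)$.*

(ii) *Let $x'=x+v$, $d=Ax'-Ax$ and $p'=x'-Ax'$. Then*

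$$W(x')-W(x)=\langle x+(1-\kappa)(a+r),v\rangle+\tfrac12\|v\|^2+(1-\kappa)\bigl(E(p,p')-\langle d,r\rangle+\tfrac12\|d\|^2\bigr).$$

(iii) *If moreover $v=\theta r$ with $\theta>0$, then $\|d\|^2\le\ell\theta\langle d,r\rangle$ and*

$$\begin{aligned}W(x')-W(x)\le{}&-\theta\Bigl[Q(p)+\frac{\|a\|^2}\ell+\kappa\langle a,r\rangle+\Bigl(\kappa-\frac\theta2\Bigr)\|r\|^2\Bigr]\\&-(1-\kappa)\Bigl(1-\frac{\ell\theta}2\Bigr)\langle d,r\rangle+(1-\kappa)E(p,p').\end{aligned} \tag{3.1}$$

(iv) *If $\rho(x_n)\to0$ and $x_n\rightharpoonup\bar x$, then $\bar x\in S$.*

*Proof.* The lower bound in (i) follows from $\Psi\ge0$ and $\langle a,x\rangle\ge0$. The other bounds follow from (2.2), the estimates $\|p-y\|\le\rho(x)$ and $\|y\|\le\|p\|\le(1+\ell)\|x\|$, and the identity

$$W(x)-\tfrac12\|x\|^2=(1-\kappa)\bigl(\Psi(p)-\tfrac12\|p\|^2+\tfrac12\|a\|^2\bigr).$$

For (ii), note that $p'-p=v-d$. The increment of $\Psi(p)+\langle a,x\rangle$ is therefore

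$$\langle y+a,v\rangle-\langle d,r\rangle+\tfrac12\|v\|^2+\tfrac12\|d\|^2+E(p,p').$$

Combining this with the increment of $\frac12\|x\|^2$ proves (ii).

Inverse strong monotonicity gives $\|d\|^2\le\ell\theta\langle d,r\rangle$ and $\langle a,x\rangle\ge\|a\|^2/\ell$. Also $\langle y+a,r\rangle=-Q(p)-\langle a,x\rangle$. Substitution in (ii) proves (iii).

For (iv), we have $y_n\rightharpoonup\bar x$ and $(A+B)y_n\ni Ay_n-a_n-r_n\to0$. Since $A+B$ is maximal monotone, $\bar x\in S$. □

### 3.1. Weak convergence theorem

**Algorithm 3.3.** *Choose $x_1\in H$ and $\{\theta_n\}\subset(0,1]$, and define $\{x_n\}$ by* (1.2).

**Theorem 3.4.** *Let Assumption* 3.1 *hold and let $B$ be a subdifferential. If $\sup_n\theta_n<2\nu/\lambda$ and $\sum\theta_n=\infty$, then Algorithm* 3.3 *converges weakly to a point of $S$.*

*Proof.* Normalize at any $z\in S$. Take the potential of Lemma 2.5, so that $E\le0$, and let $\kappa=\min\{1,2/\ell\}$. If $\ell\ge2$, the quadratic form in $(a,r)$ in (3.1) equals

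$$\frac1\ell\|a+r\|^2+\Bigl(\frac1\ell-\frac\theta2\Bigr)\|r\|^2.$$

If $\ell<2$ and $\theta\le1$, it is at least $\frac12\|a+r\|^2+(\frac1\ell-\frac12)\|a\|^2$. Hence there is $\varepsilon>0$ such that

$$W(x+\theta r)\le W(x)-\varepsilon\theta\rho(x)^2\qquad(x\in H,\ 0<\theta\le\sup_n\theta_n). \tag{3.2}$$

Put $\rho_n=\rho(x_n)$. By (3.2) and Lemma 3.2(i), $W(x_n)$ converges, $\{x_n\}$ is bounded, and $\sum\theta_n\rho_n^2<\infty$.

Since $\rho$ is Lipschitz and $\|x_{n+1}-x_n\|\le\theta_n\rho_n$, we have $|\rho_{n+1}^2-\rho_n^2|\le C\theta_n\rho_n^2$. Thus $\rho_n$ converges, and its limit is $0$ because $\sum\theta_n=\infty$.

Lemma 3.2(i) now shows that the distance from $x_n$ to $z$ converges. Since $z\in S$ was arbitrary, Lemmas 3.2(iv) and 2.2 finish the proof. □

**Remark 3.5.** (1) For $A=I/\nu$, $B=0$ and constant $\theta\ge2\nu/\lambda$, the iteration diverges from every $x_1\ne0$. So $\theta\lambda<2\nu$ is the exact range for constant $\theta\in(0,1]$ in the class of subdifferentials. For every $\ell>2$, it is strictly larger than the range $\theta<2-\ell/2$ of [3], [7].

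(2) Let $B$ be a subdifferential and $\dot x=Tx-x$. Since $W$ is locally Lipschitz, letting $\theta\to0$ in (3.2) gives $\frac d{dt}W(x)\le-\varepsilon\rho(x)^2$ almost everywhere. Also $|\frac d{dt}\rho(x)^2|\le C\rho(x)^2$. The same argument, with the continuous form of Opial's lemma, shows that $x(t)$ converges weakly to a point of $S$ for every $\lambda>0$. This answers the question in [1, Remark 4.3].

### 3.2. Strong convergence theorem

**Algorithm 3.6.** *Choose $u,x_1\in H$, $\{\theta_n\}\subset(0,1]$ and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$, and define $\{x_n\}$ by* (1.3).

**Theorem 3.7.** *Let Assumption* 3.1 *hold and let $B$ be a subdifferential. If $\sup_n\theta_n<2\nu/\lambda$ and $\sum\theta_n\alpha_n=\infty$, then Algorithm* 3.6 *converges strongly to the metric projection $P_Su$.*

*Proof.* Normalize at $P_Su$, so that $\langle u,w\rangle\le0$ for $w\in S$. Take $W$ and $\varepsilon$ as in (3.2). Below, $C$ denotes constants independent of $n$.

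Put $t_n=\theta_n\alpha_n$ and $x_n'=x_n+\theta_nr_n$. Then

$$x_{n+1}=x_n'+t_n(u-y_n),\qquad\|x_n'-y_n\|\le\rho_n,\qquad\rho(x_n')\le C\rho_n.$$

Since $E\le0$, Lemma 3.2(ii) gives $W(x+v)\le W(x)+\langle x,v\rangle+C\|v\|(\rho(x)+\|v\|)$. Apply this at $x_n'$ and use (3.2):

$$W(x_{n+1})\le W(x_n)-\varepsilon\theta_n\rho_n^2+t_n\langle y_n,u-y_n\rangle+Ct_n\|u-y_n\|\bigl(\rho_n+t_n\|u-y_n\|\bigr).$$

By Young's inequality, the last term is at most $\frac\varepsilon2\theta_n\rho_n^2+Ct_n\alpha_n\|u-y_n\|^2$. Hence, for large $n$,

$$W(x_{n+1})\le W(x_n)-\tfrac\varepsilon2\theta_n\rho_n^2+t_n\bigl(\langle y_n,u\rangle-\tfrac12\|y_n\|^2+C\alpha_n\bigr).$$

By Lemma 3.2(i), there is $\sigma\in(0,1)$ with $\sigma W(x_n)\le\frac14\|y_n\|^2+\frac\varepsilon4\rho_n^2$. Therefore

$$W(x_{n+1})\le(1-\sigma t_n)W(x_n)+t_n\tau_n,\qquad\tau_n=\langle y_n,u\rangle-\frac{\|y_n\|^2}4+C\alpha_n-\frac{\varepsilon\rho_n^2}{4\alpha_n}.$$

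Along any subsequence on which $\tau_n\ge0$, the vectors $y_n$ are bounded and $\rho_n\to0$. By Lemma 3.2(iv), their weak cluster points lie in $S$, so $\limsup\langle y_n,u\rangle\le0$ along that subsequence. Thus $\limsup\tau_n\le0$. Lemma 2.3 gives $W(x_n)\to0$, and hence $x_n\to0$. □

### 3.3. Divergence theorem

The next theorem makes no regularity assumption on $B$. It covers all relaxation sequences, and therefore all adaptive rules for choosing them.

**Theorem 3.8.** *Let $B$ be a maximal monotone operator on $H$ which is not a subdifferential, and let $\lambda>0$. There exist a strongly monotone Lipschitz (hence inverse strongly monotone) operator $A\colon H\to H$, a point $z$, and a closed affine subspace $Z\ni z$ of codimension two, such that $(A+B)^{-1}0=\{z\}$ and the following hold for every $x_1\notin Z$.*

(i) *Algorithm* 3.3 *does not converge weakly to $z$, for any $\{\theta_n\}$.*

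(ii) *If $u\in Z$, in particular if $u=z$, then Algorithm* 3.6 *does not converge weakly to $z$, for any $\{\theta_n\}$ and $\{\alpha_n\}$.*

*Proof.* *Step 1: a plane on which the resolvent rotates.* Let $J=(I+\lambda B)^{-1}$. For $p_0\in H$ and an injective linear map $U\colon\mathbb R^2\to H$, put

$$j(\zeta)=U^*\bigl(J(p_0+U\zeta)-Jp_0\bigr).$$

We claim that, for some $p_0$ and $U$, the derivative $M=j'(0)$ exists and is not symmetric. Otherwise, Rademacher's theorem and Green's formula show that the circulation of $J$ around every triangle is zero. Then $J$ is the gradient of $p\mapsto\int_0^1\langle J(tp),p\rangle\,dt$, which is convex because $J$ is monotone. By Lemma 2.1, $B$ is a subdifferential, a contradiction.

Firm nonexpansiveness of $J$ gives $\langle M\zeta,\zeta\rangle\ge\|M\zeta\|^2/\|U\|^2$. Let $M_s$ be the symmetric part of $M$. Since $M$ is a nonsymmetric $2\times2$ matrix, $\det M>\det M_s\ge0$. So $M$ is invertible, and the preceding inequality shows that $M_s$ is positive definite.

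Replace $U$ by $UM_s^{-1/2}$, composed with a reflection if necessary, and identify $\mathbb R^2$ with $\mathbb C$. We obtain

$$j(\zeta)=(1+i\tan\gamma)\zeta+o(|\zeta|)\qquad\text{for some }\gamma\in(0,\pi/2).$$

Choose $\delta>0$ so that

$$\Bigl|\frac{j(\zeta)}\zeta\Bigr|\ge1,\qquad\frac{2\gamma}3\le\arg\frac{j(\zeta)}\zeta\le\frac{4\gamma}3\qquad(0<|\zeta|\le\delta). \tag{3.3}$$

*Step 2: the operator $A$.* Let $N_\delta$ be the normal cone operator of the disc $\{|\zeta|\le\delta\}$, and set

$$w=\tfrac12\sin(\gamma/3)\,e^{-i(\pi/2-\gamma/3)},\qquad F=(wI+N_\delta)^{-1}.$$

Since $\operatorname{Re}w>0$, the operator $wI+N_\delta$ is maximal and strongly monotone. Hence $F$ is single-valued, everywhere defined, monotone and Lipschitz. Moreover,

$$|F\xi|\le\delta,\qquad F\xi=\frac\xi{w+t}\quad\text{for some }t=t(\xi)\ge0,$$

and we may take $t=0$ when $|\xi|\le|w|\delta$. Define

$$z=Jp_0,\qquad Z=z+\ker U^*,\qquad\lambda Ax=x-p_0+UF\bigl(U^*(x-z)\bigr).$$

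The operator $A$ is strongly monotone and Lipschitz. Since $-\lambda Az=p_0-z\in\lambda Bz$, the point $z$ is the unique zero of $A+B$.

*Step 3: the induced iteration in the plane.* Let $\xi=U^*(x-z)\ne0$ and $\zeta=-F\xi$. Then $Tx=J(p_0+U\zeta)$, so

$$U^*(Tx-z)=j(\zeta)=q(\xi)\xi,\qquad q(\xi)=-\frac{j(\zeta)}\zeta\cdot\frac1{w+t}.$$

The argument of $1/(w+t)$ lies in $(0,\pi/2-\gamma/3]$. By (3.3), $\arg(-q(\xi))\in(0,\pi)$, so $q(\xi)$ is never real. If $|\xi|\le|w|\delta$, then $t=0$ and $\arg(-q(\xi))\in[\pi/2+\gamma/3,\pi/2+\gamma]$. Thus

$$\operatorname{Re}q(\xi)\ge\frac{\sin(\gamma/3)}{|w|}=2\qquad(0<|\xi|\le|w|\delta). \tag{3.4}$$

Put $\xi_n=U^*(x_n-z)$, and set $\alpha_n=0$ in case (i). In both cases, as long as $\xi_n\ne0$,

$$\xi_{n+1}=\bigl(1-\theta_n+\theta_n(1-\alpha_n)q(\xi_n)\bigr)\xi_n.$$

The multiplier is not real, so $\xi_n\ne0$ for all $n$ by induction. Suppose that $x_n\rightharpoonup z$. Then $\xi_n\to0$. For large $n$, (3.4) applies and $\alpha_n\le\frac12$, so the multiplier has real part at least $1$. The positive sequence $|\xi_n|$ is then eventually nondecreasing, a contradiction. □

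Theorems 3.4, 3.7 and 3.8 give the announced characterization.

**Corollary 3.9.** *Let $B$ be maximal monotone on $H$ and fix $\lambda>0$. Let $A$ range over the inverse strongly monotone operators with $(A+B)^{-1}0\ne\emptyset$. The following are equivalent.*

(a) *$B$ is a subdifferential.*

(b) *For every $A$ and $x_1$, some choice of $\{\theta_n\}$ makes Algorithm* 3.3 *converge weakly to a zero of $A+B$.*

(c) *For every $A$, $u$ and $x_1$, some choice of $\{\theta_n\}$ and $\{\alpha_n\}$ makes Algorithm* 3.6 *converge strongly to a zero of $A+B$.*

### 3.4. The critical step size for $m$-cyclically monotone operators

We now quantify the transition from general monotone operators to subdifferentials. In parts (i) and (ii), $A$ is still an arbitrary inverse strongly monotone operator.

**Theorem 3.10.** *Let $m\ge3$ and $\phi=\pi/m$.*

(i) *Let Assumption* 3.1 *hold, let $B$ be $m$-cyclically monotone, and let $\ell<4+12\cot^2\phi$. There is $\theta_0>0$, depending only on $\ell$ and $m$, such that Algorithm* 3.3 *with constant $\theta_n=\theta\le\theta_0$ converges weakly to a point of $S$.*

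(ii) *If $B=\partial g+L$ with $L$ bounded, linear and $m$-cyclically monotone, the same holds for $\ell<4+16\cot^2\phi$.*

(iii) *If $\lambda/\nu\ge\cot^2(\phi/4)-1$, there are linear operators $A,B$ on $\mathbb R^2$ satisfying Assumption* 3.1, *with $B$ $m$-cyclically monotone and $S=\{0\}$, such that every sequence generated by Algorithm* 3.3 *satisfies $\|x_{n+1}\|\ge\|x_n\|$.*

*Proof.* (i), (ii). Normalize at any $z\in S$. By Lemmas 2.6 and 2.5, there is a potential satisfying (2.3), with $c=\tan\phi/\sqrt3$ in (i) and $c=\frac12\tan\phi$ in (ii). In both cases $\ell<4+4/c^2$. Put

$$\kappa=\frac{c^2}{c^2+2},\qquad k=\frac{(1-\kappa)^2c^2}4=\frac{c^2}{(c^2+2)^2}.$$

Each of the inequalities

$$k<\kappa-\frac{\kappa^2\ell}4,\qquad k(\ell-2)<1-\kappa \tag{3.5}$$

is equivalent to $\ell<4+4/c^2$.

Use the notation of Lemma 3.2(iii), with $\delta=\|p'-p\|$. Let $\theta<18^{-2}$ and $h=\theta^{3/2}$. Young's inequality gives

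$$(1-\kappa)c\,\delta\sqrt{Q(p)}\le(\theta-18h)Q(p)+\frac{k\delta^2}{\theta-18h}.$$

Hence (2.3) implies

$$(1-\kappa)E(p,p')\le\theta Q(p)+9h\bigl(Q(p')-Q(p)\bigr)+k_\theta\frac{\delta^2}\theta,$$

where $k_\theta=k/(1-18\theta^{1/2})+5\theta+c\theta^{1/4}$ tends to $k$ as $\theta\to0$. Furthermore,

$$\delta^2=\|\theta r-d\|^2\le\theta^2\|r\|^2+(\ell-2)\theta\langle d,r\rangle.$$

Put $\widetilde W(x)=W(x)-9hQ(p)$. Substitution in (3.1) gives

$$\begin{aligned}\widetilde W(x')-\widetilde W(x)\le{}&-\theta\Bigl[\frac{\|a\|^2}\ell+\kappa\langle a,r\rangle+\Bigl(\kappa-\frac\theta2-k_\theta\Bigr)\|r\|^2\Bigr]\\&-\Bigl[(1-\kappa)\Bigl(1-\frac{\ell\theta}2\Bigr)-k_\theta(\ell-2)\Bigr]\langle d,r\rangle.\end{aligned}$$

Let $\theta$ be sufficiently small in terms of $\ell$ and $m$. By (3.5), the first bracket is a positive definite form and the second is positive. Since $\langle d,r\rangle\ge0$, there is $\varepsilon>0$ with

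$$\widetilde W(x_{n+1})\le\widetilde W(x_n)-\varepsilon\theta\rho(x_n)^2.$$

For small $\theta$, Lemma 3.2(i) also gives $\widetilde W(x)\ge\frac\kappa4\|x\|^2$ and $|\widetilde W(x)-\frac12\|x\|^2|\le C\|x\|\rho(x)$. Thus $\{x_n\}$ is bounded, $\rho(x_n)\to0$, and the distance from $x_n$ to $z$ converges. Lemmas 3.2(iv) and 2.2 give weak convergence.

(iii) Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $e^{i\phi}$ is $m$-cyclically monotone [2]. Indeed, writing $y_j=\sum_{k=0}^{m-1}c_ke^{2ijk\phi}$ gives

$$\sum_{j=1}^m\langle e^{i\phi}y_j,y_{j+1}-y_j\rangle=m\sum_{k=0}^{m-1}|c_k|^2\bigl(\cos((2k-1)\phi)-\cos\phi\bigr)\le0.$$

For $0<\gamma<\phi$, let $\lambda A$ and $\lambda B$ be multiplication by

$$a=-i\cot\gamma\,\bigl(1+e^{i(\phi-\gamma)}\bigr)\qquad\text{and}\qquad b=e^{i\phi}\cos\gamma,$$

respectively. Then $T$ is multiplication by $(1-a)/(1+b)=1+i\cot\gamma$. Hence $S=\{0\}$ and $x_{n+1}=(1+i\theta_n\cot\gamma)x_n$. The operator $A$ is $\nu$-inverse strongly monotone exactly when

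$$\ell\ge\frac{|a|^2}{\operatorname{Re}a}=2\cot\gamma\cot\frac{\phi-\gamma}2. \tag{3.6}$$

For $\gamma=\phi/2$, the right side equals $\cot^2(\phi/4)-1$. □

Let $\Lambda_m$ be the supremum of the ratios $\ell$ for which some constant relaxation makes Algorithm 3.3 converge weakly to a solution, from every starting point, for all data in Assumption 3.1 with $m$-cyclically monotone $B$. Define $\Lambda_m'$ in the same way for the subclass in Theorem 3.10(ii).

**Corollary 3.11.** *For $m\ge3$,*

$$\frac{12m^2}{\pi^2}-4\le\Lambda_m\le\frac{16m^2}{\pi^2},\qquad\Lambda_m'=\frac{16m^2}{\pi^2}+O(1).$$

*Proof.* Use Theorem 3.10 and the inequalities $t^{-2}-\frac23\le\cot^2t\le t^{-2}$ for $0<t\le\pi/2$. □

**Remark 3.12.** The example in (iii) also works for $m=2$. Letting $\gamma\to\pi/2$ in (3.6), and using [3], [7], gives $\Lambda_2=4$. Since $\Lambda_3\ge8$, $3$-cyclic monotonicity already at least doubles the admissible step size.

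## 4. Some applications

Let $K\subset H$ be nonempty, closed and convex, and let $A$ be $\nu$-inverse strongly monotone.

### 4.1. Variational inequality problem

The problem is to find $z\in K$ with $\langle Az,y-z\rangle\ge0$ for all $y\in K$. Taking for $B$ the subdifferential of the indicator function of $K$ gives a corrected Hilbert space form of [10, Theorems 4.2 and 4.3], in which $\lambda$ remains arbitrary.

**Theorem 4.1.** *Suppose that a solution exists. Let $T=P_K(I-\lambda A)$ and $\sup_n\theta_n<2\nu/\lambda$. If $\sum\theta_n=\infty$, Algorithm* 3.3 *converges weakly to a solution. If $\sum\theta_n\alpha_n=\infty$, Algorithm* 3.6 *converges strongly to the solution nearest to $u$.*

### 4.2. Equilibrium problem

Let $G\colon K\times K\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Define

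$$Bx=\{b\colon G(x,y)\ge\langle b,y-x\rangle\ \ \forall\,y\in K\}$$

for $x\in K$, and $Bx=\emptyset$ otherwise. This operator is maximal monotone (see [10, Proposition 4.6]). The zeros of $A+B$ are the points $z\in K$ with $G(z,y)+\langle Az,y-z\rangle\ge0$ for all $y\in K$.

**Theorem 4.2.** *Suppose that such a point exists, and that $\sum_{i=1}^mG(y_i,y_{i+1})\le0$ for all cycles in $K$ of a fixed length $m\ge3$. If $\lambda/\nu<4+12\cot^2(\pi/m)$, then Algorithm* 3.3 *converges weakly to a solution for every sufficiently small constant relaxation.*

*Proof.* For $b_i\in By_i$ we have $\langle b_i,y_{i+1}-y_i\rangle\le G(y_i,y_{i+1})$. So $B$ is $m$-cyclically monotone, and Theorem 3.10(i) applies. □

## 5. Numerical example

**Example 5.1.** Let $H=\mathbb C$, $\lambda=1$ and $Ax=(1-3i)x$, so that $\ell=10$. Table 1 gives the exact behaviour of Algorithm 3.3 with constant relaxation and $x_1\ne0$. The first two operators are subdifferentials, and the first attains the bound $\theta<1/5$ of Theorem 3.4.

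| $Bx$ | $\lVert x_{n+1}\rVert^2/\lVert x_n\rVert^2$ | Convergence |
|---|---|---|
| $0$ | $1-2\theta+10\theta^2$ | $\theta<1/5$ |
| $x$ | $1-2\theta+\frac{13}4\theta^2$ | $\theta<8/13$ |
| $ix$ | $1+\theta+\frac52\theta^2$ | never |

*Table 1. The effect of the backward operator in Example 5.1.*

## 6. Conclusions

In Hilbert spaces, the freedom of step size asserted in [10] can be recovered by relaxation, for all inverse strongly monotone $A$, exactly when $B$ is a subdifferential. The sharp condition for constant relaxation in the Mann-type method is then $\theta\lambda<2\nu$. For $m$-cyclically monotone $B$, the critical step size has order $m^2\nu$.

The counterexamples satisfy the hypotheses of [10] after rescaling, so they constrain any theorem stated in that generality. The convergence theorems are proved only for the quadratic kernel. The leading constant $16/\pi^2$ is exact for $\Lambda_m'$, while the gap between $12/\pi^2$ and $16/\pi^2$ for $\Lambda_m$ remains open.
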